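# Realizing the Aggregate Extent of Spread in a Dynamic Network

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the Independent Cascade model, the aggregate network overestimates the spread in every dynamic network with the same contacts. Each aggregate cascade can be reproduced by some order of the contacts, but that order depends on the initial set and on which transmissions succeed. We ask whether an order can be fixed in advance, if contacts may be repeated. We show that every undirected network on $n$ individuals, with arbitrary transmission probabilities, has a single timeline that uses each edge $(\log n)^{O(1)}$ times and, from every initial set, gives expected spread at least the aggregate value minus $1/n$. We also show that $\Omega(\sqrt{\log n})$ uses per edge can be necessary, even to recover a constant fraction of the aggregate spread from one known individual. Thus the worst-case cost of fixing the order is $(\log n)^{\Theta(1)}$ contacts per edge.

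## 1 Introduction

This paper asks whether the spread predicted by an aggregate network can take place in a dynamic one.

Kempe *et al.* [10] studied the Independent Cascade model on static networks. Habiba and Berger-Wolf [7] extended it to dynamic networks and found experimentally that aggregation overestimates the extent of spread. Later comparisons of the two representations include [8]. It is remarked in [7] that an aggregate cascade is itself a dynamic one, with contacts taking place in the order of activation. That order is chosen with knowledge of the outcome, whereas a dynamic network is fixed before the process starts. The remark therefore leaves open how far the aggregate estimate lies above every fixed timeline.

When transmission is certain, two contacts per edge suffice: traverse a spanning tree towards its root and then away from it. Maximizing and minimizing reachability in this deterministic setting have been studied extensively; see [1, 4] and their references. Random faults are also a classical subject in broadcasting [2]. If all probabilities are at least $p_0$, repeating the tree contacts $O(p_0^{-1}\log n)$ times is enough. However, a cascade may be carried by many individually unlikely edges, so that neither its route nor its timing is predictable. For arbitrary probabilities we know of no earlier bound better than the trivial one of $n-1$ passes over all edges.

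Two related results point in opposite directions. Casteigts *et al.* [3] show that in a randomly ordered $G(n,p)$, the threshold for one given vertex to reach another is $\log n/n$. This is only a logarithmic factor above the static threshold for a giant component. On the other hand, Eppstein [5] shows that a shortest-path relaxation order, fixed before the edge lengths are known, needs $\Omega(n)$ steps per edge on average on the complete digraph.

We prove that polylogarithmically many contacts per edge suffice for every undirected network and all initial sets at once (Section 5). We also prove that no constant number suffices (Section 4). The construction uses several standard ideas: Borůvka-style merging, Gaussian elimination, expander decomposition [9], and the second moment method. The main difficulty is to keep the number of contacts from multiplying at each level of merging.

## 2 Definitions and Preliminaries

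### 2.1 Dynamic Network

A *network* is a simple undirected graph $G=(V,E)$ on $n$ individuals, with a probability $p_e\in(0,1]$ on each edge. Logarithms are natural unless marked.

**Definition 1** *A* timeline *of $G$ is a finite sequence of its edges, called* contacts. *Its* load *is the largest number of occurrences of any edge.*

A timeline is a dynamic network in the sense of [7] with one contact per timestep.

### 2.2 Models of Spread

We use the live-edge descriptions from [7, 10]. Let $A\subseteq V$ be the initial set.

**Aggregate:** Each edge $e$ is live independently with probability $p_e$. The final set $\mathrm{Agg}(A)$ consists of the individuals joined to $A$ by live paths.

**Dynamic:** Each contact on $e$ is live independently with probability $p_e$. Contacts are processed in order, and a live contact with an active end makes both ends active. Individuals never become inactive. The final set is $\mathrm{Dyn}(A)$.

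We write $\sigma_{\rm agg}(A)$ and $\sigma_{\rm dyn}(A)$ for the expected sizes of these sets.

## 3 Problem Statement

**Given:** a network $G$.

**Find:** one timeline with $\sigma_{\rm dyn}(A)\ge\sigma_{\rm agg}(A)-1/n$ for all $A$.

**Objective:** minimize its load.

**Theorem 1** *There is an absolute constant $c$ such that every undirected network with $n\ge3$ has a timeline of load at most $(\log n)^c$ with the following property. For each $A\subseteq V$, the two processes can be coupled so that*
$$\Pr[\mathrm{Agg}(A)\subseteq\mathrm{Dyn}(A)]\ge1-n^{-2}.$$
*In particular, $\sigma_{\rm dyn}(A)\ge\sigma_{\rm agg}(A)-1/n$.*

**Theorem 2** *Let $G$ be complete, with $n\ge12$ and $p_e=2/n$. For every individual $v$ we have $\sigma_{\rm agg}(v)=\Omega(n)$, while every timeline of load at most $C$ has*
$$\sigma_{\rm dyn}(v)\le1+4C\,2^{64C^2}.$$

The experiments in [7] compare a dynamic network with the multigraph of its own contacts. For that comparison we obtain the following.

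**Corollary 1** *Let $C=\lceil(\log n)^c\rceil$. Consider a multiset of undirected contacts, each of probability $p$, in which every pair that meets does so at least $C$ times. Let $\sigma^q_{\rm agg}$ denote aggregate spread in this multigraph with probability $q$ per edge. Then some ordering of these contacts satisfies, for all $A$,*
$$\sigma^{p/(2C)}_{\rm agg}(A)-1/n\ \le\ \sigma_{\rm dyn}(A)\ \le\ \sigma^p_{\rm agg}(A).$$

**Proof.** The upper bound holds for every ordering, by using the same coins. If the pair $e$ meets $k_e$ times, apply Theorem 1 with
$$p_e=1-(1-p)^{\lfloor k_e/C\rfloor}\ge1-\bigl(1-p/(2C)\bigr)^{k_e}.$$
Replace each contact on $e$ by $\lfloor k_e/C\rfloor$ of the given contacts, and append the unused ones. ∎

## 4 Lower Bound

**Proof of Theorem 2.** The aggregate claim follows from symmetry and the giant component of $G(n,2/n)$ [6].

Let $E_i$ be $2/n$ times the adjacency matrix of the $i$th contact, and put $M=\prod_i(I+E_i)$. The entries of $M$ are the expected numbers of live time-respecting walks. Separating the first contact of a walk from $v$ gives
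$$\sigma_{\rm dyn}(v)\le1+(2C/n)\,\mathbf 1^{\top}M\mathbf 1\le1+2C\|M\|_2 .$$

Cut the timeline into blocks, ending a block as soon as the sum $F$ of its matrices has Frobenius norm at least $1/4$. Since $\|E_i\|_{\rm F}\le1/4$, every block has $\|F\|_{\rm F}\le1/2$. The product over the block is entrywise at most $\sum_{k\ge0}F^k$, so its operator norm is at most $2$.

The squared Frobenius norm is superadditive on nonnegative matrices, and $\|\sum_iE_i\|_{\rm F}^2\le4C^2$. Hence there are at most $64C^2+1$ blocks. ∎

The bound also holds if a timestep may contain several contacts, as in [7], since performing them one after another can only increase the spread.

## 5 Construction of the Timeline

### 5.1 The Overall Approach

We build clusters of individuals in $O(\log n)$ rounds. Weakly connected clusters are retired, and the others are merged. At the end, live paths between clusters are short with high probability. It then suffices to alternate a few times between spreading inside clusters and firing all edges.

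Spreading inside a cluster requires older clusters as relays. We use each relay only with small probability and compensate by repeating edges. The expected number of recursive calls then stays below one.

#### 5.1.1 Scripts.

A *script* is a sequence of instructions of two kinds. *Firing* an edge creates a contact with a fresh coin. *Mixing* a set $Y$ activates all of $Y$ if any member is active. Mixing is a temporary device, removed in Section 5.6. A random script is always chosen independently of the coins.

Write $u\leadsto v$ if the script, started from $u$ alone, activates $v$. For sets, $X\leadsto Y$ means that $u\leadsto v$ for some $u\in X$ and $v\in Y$. For fixed coins, the spread from a set is the union of the spreads from its members, and reversing the script reverses $\leadsto$.

#### 5.1.2 Parameters.

For bounded $n$, making $n$ passes over all edges proves Theorem 1, by the coupling at the end of Section 5.6. So assume $n$ is large. Let $c_0>0$ be a sufficiently small absolute constant, and define in order
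$$R=\lceil20\log n\rceil,\quad L=\lceil5R\log n\rceil,\quad \phi=\frac1{18\log_2(3n)},\quad\gamma=\frac{\phi^2}{32},\quad t=\Big\lceil\frac{4\log n}\gamma\Big\rceil,$$
$$\eta=\frac{c_0}{R^4},\quad\theta=\frac{\eta}{4(R+2)^2},\quad N=\Big\lceil\frac{100\log n}\theta\Big\rceil,\quad\epsilon=\frac{c_0}{R^3N},\quad\epsilon_1=\frac\epsilon t,$$
$$\kappa=\frac{c_0\epsilon_1^2}{t^3},\quad\tau=\frac\kappa{10},\quad\epsilon_2=\frac{\epsilon\tau}{2tL},\quad\delta=\frac{\kappa\epsilon_2}{100L},\quad b=\Big\lceil\frac{12}{\delta\kappa}\Big\rceil.$$
These quantities and their reciprocals are *polylogarithmic*, that is, bounded by a fixed power of $\log n$. Finally, put $\lambda_j=2e^{1-j/R}\in[2,6]$ for $0\le j\le R$.

### 5.2 Clusters and Walks

We maintain a partition of $V$ into *clusters*, each either *open* or *retired*. A cluster retired later is *higher* than one retired earlier, and open clusters are higher than all retired ones.

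For distinct clusters $x,y$, let $w(x,y)$ be the sum of $p_e$ over the edges between them. A *walk* is a sequence of clusters in which consecutive ones are distinct and have $w>0$. Given $\lambda\le6$, its weight $\mathrm{wt}(P)$ is the product of $\lambda w$ over its steps.

**Definition 2** *A walk is* admissible *if its interior clusters are retired and, between any two visits to one cluster, it visits a strictly higher cluster.*

Subwalks and reversals of admissible walks are admissible. For distinct open $x,y$, let $W(x,y)$ be the total weight of admissible walks from $x$ to $y$, and let $\deg x=\sum_{y\ne x}W(x,y)$. We maintain the following invariant.

> $\mathcal I(\lambda)$: For each retired $z$, the admissible walks from $z$ to higher clusters, with all interior clusters lower than $z$, have total weight at most $\delta$.

**Lemma 1** *Assume $\mathcal I(\lambda)$.*

*(a) For retired $z$, every single step from $z$ has weight at most $\delta$. The admissible walks of positive length from $z$ to any one cluster, or to the set of all open clusters, have total weight at most $3\delta$.*

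*(b) Merging open clusters preserves $\mathcal I(\lambda)$. Retiring an open cluster of degree at most $\delta$ preserves it and increases no degree.*

*(c) $\sum_x\deg x\le6n^2$.*

**Proof.** (a) For a single step, apply the invariant to its lower end.

Call an admissible walk *ascending* if its last cluster is higher than all its others. Cut such a walk at its successive record heights. This shows that the ascending walks from $z$, including the trivial one, have total weight at most $1/(1-\delta)$. Walks from $z$ to open clusters are ascending. An admissible walk with two retired ends has a unique highest visit, and splits there into ascending walks from its two ends. Excluding the trivial walk leaves weight at most $(1-\delta)^{-2}-1\le3\delta$.

(b) The claim about merging holds because $w$ is additive. A newly retired $z$ satisfies the invariant because $\deg z\le\delta$. It is the highest retired cluster, so an admissible walk between open clusters visits it at most once. Hence
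$$W_{\rm new}(x,y)=W(x,y)+W(x,z)W(z,y).\tag{1}$$
Thus $x$ loses $W(x,z)$ from its degree and gains at most $\delta W(x,z)$.

(c) Regard all current clusters as open. The total degree is then at most $6n^2$. Replay the retirements and use (b). ∎

Different groups of open clusters will operate at different times, so they must not share too many relays. For a set $U$ of retired clusters, let $W_U$ count only the admissible walks with interior in $U$.

**Lemma 2** *Give the open clusters positive weights $\alpha_y$. To each set $Q$ of open clusters one can assign a set $U=U_\alpha(Q)$ of retired clusters such that, for all $x\in Q$,*
$$\sum_{y\in Q\setminus x}\alpha_y\,(W-W_U)(x,y)\le2\tau\sum_{y\notin Q}\alpha_yW(x,y).$$
*For pairwise disjoint sets $Q$, each retired cluster belongs to at most $1/\tau$ of the sets $U_\alpha(Q)$.*

**Proof.** We first express $W$ as a sum over unrestricted walks. Let $z_1,z_2,\ldots$ be the retired clusters in increasing order. The *damped weight* of a walk is its weight divided by $d(z)$ for every interior visit to $z$. Here, recursively, $d(z_k)$ is $1$ plus the damped weight of all positive-length walks from $z_k$ to itself with interior in $\{z_1,\ldots,z_{k-1}\}$.

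For $x,y\notin\{z_1,\ldots,z_k\}$, possibly equal, let $D^k_U(x,y)$ be the damped weight of all positive-length walks from $x$ to $y$ with interior in $U\cap\{z_1,\ldots,z_k\}$. If $z=z_k\in U$, summing over the number of visits to $z$ gives
$$D_U^k(x,y)=D_U^{k-1}(x,y)+\frac{D_U^{k-1}(x,z)\,D_U^{k-1}(z,y)}{d(z)-D_U^{k-1}(z,z)}.$$
The denominator is at least $1$, with equality if $U$ contains all retired clusters. In particular, all these sums are finite.

Drop the superscript at the last $k$, and drop the subscript when $U$ contains all retired clusters. The recursion (1) also holds for $W_U$ when $z\in U$. Comparing the recursions gives $D=W$ and $D_U\le W_U$ on distinct open clusters. Thus $W-W_U\le D-D_U$.

For retired $z$ and open $y$, let $F(z,y)$ be the damped weight of all walks from $z$ to $y$ with retired interior. It is finite, since prefixing a fixed walk from $y$ to $z$ produces walks counted by $D(y,y)$. Put $z$ in $U_\alpha(Q)$ if
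$$\sum_{y\in Q}\alpha_yF(z,y)>\tau\sum_y\alpha_yF(z,y).$$
The overlap bound is immediate. For $z\notin U$ we have
$$\sum_{y\in Q}\alpha_yF(z,y)\le2\tau\sum_{y\notin Q}\alpha_yF(z,y).$$
Split each walk counted by $D-D_U$ at its first interior visit outside $U$, and apply this inequality to the remainder. This gives
$$\sum_{y\in Q}\alpha_y(D-D_U)(x,y)\le2\tau\sum_{y\notin Q}\alpha_yD(x,y),$$
which proves the lemma. ∎

### 5.3 Spreading Through Retired Clusters

Let $Q$ be a set of open clusters and $U$ a set of retired ones. The random script $\mathrm{Hop}(Q,U)$ has $L$ stages, each consisting of two parts:

1. For every ordered pair of distinct clusters in $Q\cup U$, fire each edge between them $b$ times.
2. Mix each cluster of $U$ independently with probability $\epsilon_2$.

Let $\mathcal P(Q,U)$ consist of the admissible walks of length at most $L$ between distinct clusters of $Q$, with interior in $U$. A walk $P=(x_0,\ldots,x_\ell)$ in this set has the following independent *requirements*. For $1\le i\le\ell$, some contact fired for $(x_{i-1},x_i)$ in stage $i$ is live. For $1\le i<\ell$, the cluster $x_i$ is mixed in stage $i$.

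If all requirements hold, then $x_0\leadsto x_\ell$. Let $\xi_P$ be the indicator that they all hold, divided by its expectation.

**Lemma 3** *Assume $\mathcal I(\lambda)$, and let $0\le\omega_P\le\min\{\kappa,\,2\,\mathrm{wt}(P)/\delta\}$ for $P\in\mathcal P(Q,U)$. For all $c_P\ge0$,*
$$\mathrm{Var}\sum_Pc_P\omega_P\xi_P\le2\kappa\sum_Pc_P^2\omega_P .$$

**Proof.** The covariance of $\xi_P$ and $\xi_{P'}$ is zero if the walks share no requirement. Otherwise it lies between zero and the reciprocal of the probability of their shared requirements. Since $2c_Pc_{P'}\le c_P^2+c_{P'}^2$, it suffices to show that
$$\sum_{P'}\omega_{P'}\mathrm{Cov}(\xi_P,\xi_{P'})\le2\kappa\quad\text{for each }P.$$
A step of weight $\lambda w$ meets its firing requirement with probability $q\ge1-e^{-bw}\ge\frac12\min\{1,bw\}$.

If $P$ has length one, only $P'=P$ contributes, and $\omega_P/q\le\max\{2\kappa,24/(\delta b)\}\le2\kappa$.

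Otherwise, a contributing $P'$ has the same retired cluster as $P$ at exactly $s\ge1$ positions. Fix these positions. The shared mixing requirements contribute a factor $\epsilon_2^{-s}$. The positions cut $P'$ into $s+1$ admissible segments, and any shared step is an entire segment.

By Lemma 1(a), the choices for one segment have total weight at most $3\delta$. At most one choice is a shared step, and its weight divided by $q$ is at most $\max\{2\delta,12/b\}\le2\delta$. Each segment therefore contributes at most $5\delta$, and the required sum is at most
$$\frac2\delta\sum_{s\ge1}\binom Ls\epsilon_2^{-s}(5\delta)^{s+1}=10\Big[(1+5\delta/\epsilon_2)^L-1\Big]\le\frac{100L\delta}{\epsilon_2}=\kappa.\qquad∎$$

### 5.4 Merging Clusters

A *group* consists of an open cluster, its *hub*, and one or more other open clusters, its *children*.

**Lemma 4** *Assume $\mathcal I(\lambda_{j-1})$, let there be $a\ge1$ open clusters, and compute weights with $\lambda_j$. Suppose fewer than $a/3$ open clusters have degree at most $\delta$. Then there are disjoint groups with at least $a/20$ children in total, and a random script $\mathrm{Link}$ for each group, such that:*

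*(a) In the script of a group with hub $H$, each child $X$ has $\Pr[H\leadsto X]\ge1/5$.*

*(b) The scripts mix only current clusters. Together they fire each edge and mix each cluster at most polylogarithmically many times, and they mix each cluster at most $\epsilon$ times in expectation.*

**Proof.** Note that $\mathcal I(\lambda_j)$ holds, since $\lambda_j<\lambda_{j-1}$. Define
$$\beta_x=\frac1{\max\{\delta,\deg x\}},\qquad J(x,y)=(\beta_x+\beta_y)W(x,y),\qquad m(x)=1+\sum_{y\ne x}J(x,y).$$
Then $\sum_xm(x)\le3a$.

Put $U(Q)=U_{\mathbf 1}(Q)\cup U_\beta(Q)$, and define $J_Q$ like $J$ but counting only walks in $\mathcal P(Q,U(Q))$. By Lemma 1(c) at $\lambda_{j-1}$, walks longer than $L$ contribute at most $(2/\delta)\,6n^2e^{-L/R}\le\tau$ to $J$ in total. Lemma 2 now gives, for distinct $x,y\in Q$,
$$(J-J_Q)(x,y)\le5\tau,\qquad\sum_{y\in Q\setminus x}(J-J_Q)(x,y)\le3\tau m(x).\tag{2}$$
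For the first inequality, apply it with $\alpha=\mathbf 1$ at both $x$ and $y$. For the second, apply it at $x$ with both choices of $\alpha$.

Call a pair *heavy* if $J(x,y)\ge\kappa$, and *light* otherwise.

**Case 1: at least $a/3$ clusters belong to heavy pairs.** A minimal edge cover partitions these clusters into stars of heavy pairs. Take the stars as groups, with their centers as hubs. There are at least $a/6$ children. For a star $Q$, let Link be $\mathrm{Hop}(Q,U(Q))$.

By (2), each child $X$ has $J_Q(H,X)\ge\kappa/2$. Scale down the numbers $(\beta_H+\beta_X)\mathrm{wt}(P)$, over the walks from $H$ to $X$, to obtain $\omega_P$ summing to $\kappa/2$. Then $\sum\omega_P\xi_P$ has mean $\kappa/2$ and, by Lemma 3, variance at most $\kappa^2$. By Cauchy–Schwarz it is positive with probability at least $1/5$.

**Case 2: otherwise.** At least $a/3$ clusters have degree above $\delta$ and belong to no heavy pair. Each has $\beta_x\deg x=1$, so the unordered light pairs have total $J$-weight at least $a/3$.

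*Decomposition.* Start with all open clusters in one part. Split a part whenever it has a cut whose light $J$-weight is less than $\phi$ times the smaller $m$-mass of its two sides. Charge the cut to that side. A cluster is charged at most $\log_2(3n)$ times, so the total weight cut is at most $3a\phi\log_2(3n)=a/6$.

Weight at least $a/6$ remains inside parts. Each cluster $x$ accounts for at most $\beta_x\deg x\le1$ of it. Thus at least $a/6$ clusters lie in parts of size at least two.

Fix such a part $Q$. Let $K=J_Q$ on light pairs and $K=0$ elsewhere. Consider the Markov chain on $Q$ that moves from $x$ to $y$ with probability $K(x,y)/(2m(x))$ and otherwise stays. It is lazy and reversible with respect to $m$. By (2) and $3\tau\le\phi/2$, its conductance is at least $\phi/4$. A lazy reversible chain of conductance $\Phi$ has all nontrivial eigenvalues in $[0,1-\Phi^2/2]$ [11]. Here they therefore lie in $[0,1-\gamma]$.

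*The script.* Choose any hub $H\in Q$. Link consists of $t$ independent repetitions of the following: mix each cluster of $Q\setminus H$ independently with probability $\epsilon_1$, then run $\mathrm{Hop}(Q,U(Q))$.

In a given repetition, let $\zeta_H=1$, and for $x\ne H$ let $\zeta_x$ be the indicator that $x$ is mixed, divided by $\epsilon_1$. Set $\omega_P=(\beta_x+\beta_y)\mathrm{wt}(P)$ for walks between light pairs $x,y$, and $\omega_P=0$ otherwise. Starting from $f_0=\mathbf 1_H/m(H)$, use repetition $s+1$ to define
$$g_s(y)=\sum_x\zeta_xf_s(x)\sum_{P:x\to y}\omega_P\xi_P,\qquad f_{s+1}(y)=\Big(1-\frac{\sum_xK(x,y)}{2m(y)}\Big)f_s(y)+\frac{g_s(y)}{2m(y)}.$$
By induction, $f_s(y)>0$ implies $H\leadsto y$ in the first $s$ repetitions. The conditional mean of $f_{s+1}$ is the transition operator of the chain applied to $f_s$.

Write $\|f\|^2=\sum_xm(x)f(x)^2$, $S_s=\sum_xm(x)f_s(x)$ and $\rho=\kappa/\epsilon_1$. Then $S_s$ is a martingale with $S_0=1$, and $\|f_s\|\le S_s$. Apply Lemma 3 conditionally on $\zeta$, add the variance due to $\zeta$, and use $K\le\kappa$. Given $f_s$, this yields
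$$\sum_y\mathrm{Var}\,g_s(y)\le3\rho\|f_s\|^2,\qquad\mathrm{Var}\sum_yg_s(y)\le2\rho\|f_s\|^2+\frac1{\epsilon_1}\sum_{x\ne H}\bigl(m(x)f_s(x)\bigr)^2.\tag{3}$$

*The total mass.* The conditional means of the $g_s(y)$ are each at most $\kappa S_s$ and sum to at most $S_s$. Hence $\mathbb E\sum_yg_s(y)^2\le4\rho\,\mathbb ES_s^2$. For $x\neq H$ we have $m(x)f_s(x)\le\frac12\sum_{r<s}g_r(x)$. Since $\mathbb ES_s^2$ is nondecreasing, Cauchy–Schwarz gives
$$\mathbb E\sum_{x\ne H}\bigl(m(x)f_s(x)\bigr)^2\le t^2\rho\,\mathbb ES_s^2.$$
By (3),
$$\mathbb ES_{s+1}^2\le(1+t^2\rho/\epsilon_1)\,\mathbb ES_s^2=(1+c_0/t)\,\mathbb ES_s^2.$$
Thus $\mathbb ES_s^2\le e^{c_0}\le2$ for $s\le t$.

*The distribution of the mass.* Put $h_s=f_s-S_s/m(Q)$. The eigenvalue bound, (3), and $\rho\le c_0\gamma$ give
$$\mathbb E\|h_{s+1}\|^2\le(1-\gamma)\mathbb E\|h_s\|^2+\rho\,\mathbb E\|f_s\|^2\le(1-\gamma/2)\mathbb E\|h_s\|^2+\frac{2\rho}{m(Q)}.$$
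Since $\|h_0\|\le1$ and $m(Q)\le3n$,
$$m(Q)\,\mathbb E\Big\|f_t-\frac1{m(Q)}\Big\|^2=m(Q)\,\mathbb E\|h_t\|^2+\mathrm{Var}\,S_t\le\frac3n+4c_0+e^{c_0}-1\le\frac1{200}.$$
The left side is at least $\sum_y\Pr[f_t(y)=0]\,m(y)/m(Q)$. So the clusters reached from $H$ with probability below $1/2$ have mass, and hence number, at most $m(Q)/100$.

Make all other clusters of $Q\setminus H$ children of $H$, and discard parts with no children. In total there are at least $a/12-3a/100\ge a/20$ children.

**Counting.** In both cases the sets $Q$ are disjoint, and a retired cluster lies in at most $2/\tau$ of the sets $U(Q)$. This gives the polylogarithmic bounds. The expected number of mixes is at most $t\epsilon_1=\epsilon$ for an open cluster and at most $(2/\tau)tL\epsilon_2=\epsilon$ for a retired one. ∎

#### 5.4.1 The hierarchy.

Start with open singletons. In round $j=1,\ldots,R$, compute degrees with $\lambda_j$. If at least a third of the open clusters have degree at most $\delta$, retire those clusters one by one. Otherwise merge each group of Lemma 4 into a new open cluster $Z$, and call its script $\mathrm{Link}(Z)$.

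By Lemma 1(b), $\mathcal I(\lambda_j)$ holds after round $j$. Since $n(19/20)^R<1$, all final clusters are retired.

From now on, "cluster" refers to any cluster in this history. There are fewer than $2n$ of them, and each is contained in at most $R$ non-singleton clusters. The script $\mathrm{Link}(Z)$ mixes only clusters *older* than $Z$, meaning created in an earlier round.

Let $X$ be a child of $Z$, with hub $H$. Whenever $H\leadsto X$ in $\mathrm{Link}(Z)$, select a witnessing pair $(u,v)\in H\times X$ by a fixed rule. Let $\nu_X$ and $\nu'_X$ be the laws of $u$ and $v$, conditional on $H\leadsto X$.

Let $\mathrm{Cross}(Z)$ consist of $N$ independent copies of $\mathrm{Link}(Z)$. Since $(1-\theta/5)^N\le n^{-20}$, in this script every fixed set $\Gamma$ satisfies
$$\nu_X(\Gamma)\ge\theta\ \Rightarrow\ \Pr[\Gamma\leadsto X]\ge1-n^{-20},\qquad\nu'_X(\Gamma)\ge\theta\ \Rightarrow\ \Pr[H\leadsto\Gamma]\ge1-n^{-20}.\tag{4}$$

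### 5.5 Spreading Inside a Cluster

The process enters a child at an unknown individual. Collecting it from the whole child and then spreading through the child would double the load at each level. By (4), it is enough to collect it from a set of measure $\theta$. The next lemma finds such a set cheaply.

**Lemma 5** *For every cluster $Z$ and probability measure $\mu$ on $Z$, one can jointly sample a root $r\in Z$, a set $\Gamma\subseteq Z$ with $\mu(\Gamma)\ge\theta$, and a script $\mathrm{Patch}(Z,\mu)$ such that:*

*(a) With probability at least $1-n^{-19}$, $r\leadsto v$ for all $v\in\Gamma$.*

*(b) The script consists of fresh copies of $\mathrm{Cross}(Y)$ for clusters $Y\subseteq Z$ and mixes of clusters $X\subsetneq Z$, each at most once. Each of these mixes occurs with probability at most $16(R+2)^2\eta$.*

**Proof.** *Moving the measure.* Set $\mu_R=\mu$ and proceed for $i=R,\ldots,1$. A child $X$ of a cluster $Y\subseteq Z$ created in round $i$ is *small* if $\mu_i(X)<\eta$. Obtain $\mu_{i-1}$ by moving the mass of every such child to its hub, distributed according to $\nu_X$.

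Undoing one round adds at most $1/\eta$ clusters of positive mass, so $\mu_0$ has support of size at most $1+R/\eta$. Put $k_v=\lceil\mu_0(v)/\eta\rceil$ and $k=\sum_vk_v$. Then
$$1/\eta\le k\le(R+2)/\eta.$$

*Growing the set.* Choose $r$ with probability $k_r/k$, and let $\chi_0=\mathbf 1_r/k_r$. Since $\mu_0(r)>0$, the root lies in no small child.

For $i=1,\ldots,R$, obtain $\chi_i$ from $\chi_{i-1}$ as follows. Nothing changes unless $r$ lies in the hub of a cluster $Y\subseteq Z$ created in round $i$. In that case, for each small child $X$ of $Y$, put $q_X=\int\chi_{i-1}\,d\nu_X$. If $q_X\ge\theta$, *select* $X$ independently with probability $q_X$. On selected children, change the value from $0$ to $1$. Append to the script $\mathrm{Cross}(Y)$, followed by a mix of each selected child.

Let $\Gamma$ be the support of $\chi_R$. For each selected child $X$, the previous support has $\nu_X$-measure at least $\theta$. So (4) proves (a) for every outcome of the root and the selections.

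Induction gives $\mathbb E\chi_i(v)\le1/k$ for all $v$ and $i$. In particular, each child is selected with probability at most $1/k\le\eta$.

*The measure of the set.* Let $M_i=\int\chi_i\,d\mu_i$. Then $M_0\le\eta$ and $\mathbb EM_0=1/k$. The definition of $\mu_{i-1}$ gives
$$M_i-M_{i-1}=\sum_X\mu_i(X)\bigl(\mathbf 1[X\text{ selected}]-q_X\bigr),$$
where the sum is over the small children considered at step $i$. Given the past, this increment has mean in $[-\theta,0]$ and variance at most $\eta\sum_X\mu_i(X)q_X\le\eta M_{i-1}$. Therefore
$$\mathbb EM_R\ge\frac1k-R\theta\ge\frac1{2k},\qquad\mathbb EM_R^2\le\frac{(R+1)\eta}k.$$
As $\theta\le1/(4k)$, Cauchy–Schwarz gives
$$\Pr[M_R\ge\theta]\ge\frac{(\mathbb EM_R-\theta)^2}{\mathbb EM_R^2}\ge\frac1{16(R+2)^2}.$$
Condition the root and the selections on this event. Then $\mu(\Gamma)\ge M_R\ge\theta$, and (b) follows. ∎

**Lemma 6** *Every non-singleton cluster $Z$ has a random script $\mathrm{Gossip}(Z)$ that mixes only older clusters and, with probability at least $1-n^{-17}$, has $u\leadsto v$ for all $u,v\in Z$.*

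*Call one copy of each of these scripts a* batch. *There is a polylogarithmic $B\ge1$ such that a batch fires each edge and mixes each cluster at most $B$ times. A batch mixes each cluster at most $1/8$ times in expectation.*

**Proof.** For $u\in Z$ we define a script $\mathrm{Spread}(Z,u)$ recursively, using fresh randomness for every component. It is empty if $Z$ is a singleton. Otherwise let $H$ be the hub of $Z$.

1. If $u\in H$, run $\mathrm{Spread}(H,u)$. If $u$ lies in a child $X_0$, run in order $\mathrm{Spread}(X_0,u)$, reversed $\mathrm{Cross}(Z)$, reversed $\mathrm{Patch}(H,\nu_{X_0})$, and $\mathrm{Spread}(H,r)$, where $r$ is the root of that patch.
2. Run $\mathrm{Cross}(Z)$.
3. For each child $X$ not containing $u$, run reversed $\mathrm{Patch}(X,\nu'_X)$ and then $\mathrm{Spread}(X,r_X)$, where $r_X$ is the root of that patch.

By (4), the crossing activates a member of each patch set that follows it. The reversed patch then activates its root, from which the recursion proceeds.

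When the recursion is unrolled, each cluster inside $Z$ receives one Spread call and at most one Patch call. By a union bound, $u$ activates all of $Z$ except with probability $2n(n^{-19}+n^{-20})$.

Let $\mathrm{Gossip}(Z)$ be a reversed copy of $\mathrm{Spread}(Z,u)$ followed by an independent forward copy, for any fixed $u\in Z$. This proves the first claim.

An unrolled $\mathrm{Spread}(Z,u)$ contains at most $R+2$ copies of $\mathrm{Cross}(Y)$, counting reversed ones, and none unless $Y\subseteq Z$. A batch therefore contains at most $2R(R+2)$ copies. It also contains at most $2R^2$ Patch calls on clusters strictly containing a given cluster. Lemma 4(b), summed over the $R$ rounds, and Lemma 5(b) give the bound $B$. They also bound the expected number of mixes of a given cluster by
$$2R(R+2)\cdot NR\epsilon+2R^2\cdot16(R+2)^2\eta=O(c_0),$$
which is at most $1/8$ for small $c_0$. ∎

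### 5.6 The Timeline

**Proof of Theorem 1.** The *main script* has $L$ stages. Each stage mixes every final cluster and then fires every edge once.

*Removing the mixes.* Draw $\Lambda=2L+\lceil B\log^2n\rceil$ independent batches. The number of mixes of a given cluster in these batches is a sum of independent variables in $[0,B]$, with mean at most $\Lambda/8$. By the Chernoff bound it exceeds $\Lambda/2$ with probability at most $(e/4)^{\Lambda/(2B)}\le n^{-10}$.

The probability, over the batches and their coins, that some copy of $\mathrm{Gossip}(Z)$ fails to connect all pairs in $Z$ is at most $2n\Lambda n^{-17}$. By Markov's inequality we can fix the batches so that:

- they mix every cluster at most $\Lambda/2$ times in total;
- with probability at least $1-n^{-3}$ over the coins, every copy succeeds.

Starting from the main script, process the clusters from newest to oldest. Replace every mix of a non-singleton $Z$ by an unused copy of $\mathrm{Gossip}(Z)$, and delete mixes of singletons. At most $L+\Lambda/2\le\Lambda$ copies are needed for any cluster. The result is a fixed timeline of load at most $L+\Lambda B$, which is polylogarithmic.

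Suppose every copy succeeds. By induction from oldest to newest, each fully expanded copy connects all pairs in its cluster. The timeline then activates everyone whom the main script activates, from any initial set.

*Coupling with the aggregate process.* Fix $A$, and let $\mathcal L_0$ consist of the final clusters that meet $A$. For $i=1,\ldots,L$, consider the edges from $\mathcal L_{i-1}$ to final clusters outside $\mathcal L_0\cup\dots\cup\mathcal L_{i-1}$. Give each such edge, in the aggregate network, the coin of its contact in stage $i$ of the main script. Let $\mathcal L_i$ consist of the new clusters joined by these live edges. Finally, give all unassigned edges fresh coins.

Each edge receives one coin, independent of everything examined before it. So this is a correct sample of the aggregate model. After the final clusters are contracted, $\mathcal L_i$ is the set at live distance exactly $i$ from $\mathcal L_0$. For $i<L$, the main script has activated all of $\mathcal L_i$ after the mixes in stage $i+1$. It therefore activates all of $\mathrm{Agg}(A)$ if $\mathcal L_L$ is empty.

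If $\mathcal L_L$ is nonempty, there is a live simple path of length $L$ through the final clusters. All these clusters are retired, so every such path is admissible. A given path is live with probability at most the product of $w$ over its steps, which is $2^{-L}$ times its weight at $\lambda_R=2$. By Lemma 1(a),
$$\Pr[\mathcal L_L\ne\emptyset]\le3\delta n^22^{-L}\le n^{-3}.$$
The two failure probabilities sum to at most $n^{-2}$. ∎

## 6 Conclusions and Future Work

An aggregate cascade behaves as though every contact occurred exactly when it was needed. For the Independent Cascade model on undirected networks, we have shown that this advantage is worth at most polylogarithmically many repetitions of each contact, and sometimes $\Omega(\sqrt{\log n})$ of them. When all acquainted pairs meet at least polylogarithmically often, the aggregate network therefore describes the largest spread over all orderings, up to a polylogarithmic change in the transmission probability and an additive $1/n$.

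The exponent produced by our proof is large, and we have not tried to optimize it or analyzed the time needed to find the timeline. It would be interesting to know whether load $O(\log n)$, or even $O(\sqrt{\log n})$, always suffices. Our construction reverses scripts and uses the independence of edges. The corresponding questions for directed networks and for the Linear Threshold model remain open.
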